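# Low-Entropy Limits of Correlated Sampling and Uniform Metric Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties who apply the Gumbel-max rule with the same noise draw different tokens with probability at most twice the total variation distance between their distributions. On $k$ tokens, an example of Kleinberg and Tardos shows that no rule can replace this factor 2 by less than $2-2/k$. The same two numbers bound the integrality gap of uniform metric labeling. We prove that $2-2/k$ is not the answer to either problem for any $k\ge4$. For samplers with exact marginals, the optimal factor lies between $2-(2/3)^{k-2}$ and $2-4^{-k}$, so the Gumbel-max rule is optimal up to an exponentially small term. For uniform metric labeling, we give a $(2-\frac1{k+1})$-approximation and show that the integrality gap strictly exceeds $2-2/k$. Both lower bounds come from reading a sampler as a code and comparing Hamming distances, a viewpoint that also appears in watermarking low-entropy text.

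## 1 Introduction

Many algorithms sample from several distributions with the same randomness and need similar distributions to give the same outcome. This task, called *correlated sampling*, appears in hashing [4], parallel repetition [10], speculative decoding [9], and the rounding of linear programs [11]. The standard solutions disagree with probability at most twice the total variation distance.

The factor 2 is optimal for unbounded alphabets. For $k$ tokens, the best known lower bound has been $2-2/k$ since the work of Kleinberg and Tardos [11]. It comes from the $k$ distributions that are uniform on all tokens but one, and it is attained for $k\le 3$. This leaves a basic question.

> *Can a sampler achieve the factor $2-2/k$ on $k$ tokens? If not, how far below 2 can it go?*

Our approach has a parallel in Long's thesis [13, Chapter 4] and the underlying work of Tsur, Long, et al. [19], which design samplers with shared randomness for watermarking. There, the worst inputs are low-entropy distributions. On such inputs a binary-score design becomes a code with one codeword per token, and its performance is a Hamming distance. Plotkin's bound [18] then gives the limit.

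A similar picture holds for correlated sampling. The Kleinberg–Tardos distributions have nearly maximal entropy, and nearly deterministic distributions turn out to be much harder. Wherever one token has very small probability, a sampler defines three codewords whose Hamming distances constrain each other. Each additional rare token removes at least a third of the possible gain over the factor 2.

Our **main contributions** are as follows.

1. We prove that every sampler with exact marginals has factor at least $2-(2/3)^{k-2}$, even on nearly deterministic inputs (Theorem 3.2). This exceeds $2-2/k$ for all $k\ge4$.
2. We construct such a sampler with factor $2-4^{-k}$ (Theorem 4.1). The optimal factor is therefore $2-e^{-\Theta(k)}$.
3. We show that tilting the marginals by a relative $O(1/k)$ raises the gain to $1/(k+1)$. This gives a $(2-\frac1{k+1})$-approximation for uniform metric labeling (Theorem 5.1).
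4. We prove that the Kleinberg–Tardos example is not the worst instance of their relaxation for any $k\ge4$ (Theorem 5.2).

### Related Works

**Correlated sampling.** The closest result is due to Li and Anantharam [12, Theorem 3], who place the optimal factor between $2-2/k$ and $\min\{2,(k+1)/3\}$. Bavarian et al. [2] and Angel and Spinka [1] study the optimality of the finer bound $2\delta/(1+\delta)$ at distance $\delta$. Their alphabets grow as $\delta\to0$, whereas ours is fixed.

**Uniform metric labeling.** Kleinberg and Tardos [11] gave a 2-approximation and the $2-2/k$ gap. Chuzhoy [8] obtained $4/3$ for three labels and $11/6$ for four. For $k\ge5$ we know of no earlier ratio below 2, which is the ratio listed in [3]. Manokaran et al. [14] turn integrality gaps into Unique Games hardness. Multiway cut is a special case, and its best known gap is much smaller [7].

**Rounding and simplex colorings.** Both of our samplers use exponential clocks [5]. Transforming the coordinates before rounding is an idea from the multiway cut literature [6], and our pools resemble the nests of McFadden's nested logit model [15]. The lattice counts in Appendix A.6 adapt an argument of Mirzakhani and Vondrák [16] to inverted cells. Used at a single scale, such counts give only $2-2/k$. Our new step, Lemma 3.1, compares two scales.

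## 2 Problem Formulation

Let $\Delta_k$ be the probability simplex on $[k]$, where $k\ge2$. Write $e_a$ for its vertices and $\mathsf{TV}(x,y)=\frac12\|x-y\|_1$.

**Definition 2.1 (Sampler).** A *sampler* on $D\subseteq\Delta_k$ is a family $(R(x))_{x\in D}$ of $[k]$-valued random variables on one probability space.

- It is *distortion-free* if $\Pr[R(x)=a]=x_a$ for all $x$ and $a$.
- It is *admissible* if $\Pr[R(x)=a]=0$ whenever $x_a=0$.
- It *has factor $\rho$* if $\Pr[R(x)\ne R(y)]\le\rho\,\mathsf{TV}(x,y)$ for all $x,y\in D$.

We write $\alpha_k$ for the infimum of the factors of distortion-free samplers on $\Delta_k$.

**Races.** Fix independent standard exponential variables $E_a$. The *race* with weights $w_a\ge0$ returns $\arg\min_a E_a/w_a$. Index $a$ wins with probability $w_a/\sum_b w_b$. The choice $w=x$ is the Gumbel-max rule.

**Uniform metric labeling.** An instance consists of a graph with weights $w_{uv}\ge0$ and assignment costs $c_v(a)\ge0$. The goal is a labeling $\ell$ with values in $[k]$ that minimizes
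$$\sum_v c_v(\ell(v))+\sum_{uv}w_{uv}\mathbf 1\{\ell(u)\ne\ell(v)\}.$$
The Kleinberg–Tardos relaxation is
$$\min_{x^v\in\Delta_k}\ \sum_{v,a}c_v(a)x^v_a+\sum_{uv}w_{uv}\mathsf{TV}(x^u,x^v).\tag{1}$$
We write $\gamma_k$ for its integrality gap over all instances with $k$ labels. Rounding (1) with a distortion-free sampler shows that $\gamma_k\le\alpha_k$.

All proofs are in Appendix A.

## 3 Low-Entropy Distributions and Hamming Distance

Fix distinct tokens $a,b,c$ and $\varepsilon>0$. A *strip* consists of points $t_0,\dots,t_n\in\Delta_k$ that give mass $\varepsilon$ to $c$, together with points $u_1,\dots,u_n$, such that
$$t_s=t_{s-1}+\varepsilon(e_a-e_b),\qquad u_s=t_{s-1}+\varepsilon(e_a-e_c).$$
Put $z_s=t_{s-1}+\varepsilon e_a$. A sampler assigns to each token $l\in\{a,b,c\}$ the random codeword
$$W_l=\big(R(z_1-\varepsilon e_l),\dots,R(z_n-\varepsilon e_l)\big).$$
The $s$-th column of this code is $(R(t_{s-1}),R(t_s),R(u_s))$. A sampler with a small factor keeps the three codewords close. Summing their distances column by column, as in Plotkin's argument, gives the following inequality.

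**Lemma 3.1 (Three-Codeword Inequality).** *If $R$ is admissible and has factor $\rho$ on a strip, then*
$$\Pr[R(t_0)\ne R(t_n)]+\sum_{s=1}^{n-1}\Pr[R(t_s)=c]\ \le\ \tfrac32\,\rho\, n\varepsilon .$$

For a distortion-free sampler the sum equals $(n-1)\varepsilon$. The rare token therefore uses a fixed share of the right side, however small its probability is. On the remaining tokens, the sampler must have factor $\frac32\rho-1$. Iterating gives our main lower bound.

**Theorem 3.2 (Low-Entropy Lower Bound).** *Let $\lambda\in(0,1)$. Every distortion-free sampler on $\{x\in\Delta_k:x_1>\lambda\}$ has factor at least $2-(2/3)^{k-2}$. In particular,*
$$\alpha_k\ge2-(2/3)^{k-2}.$$

For $k=3$ this is the known value $4/3$. For $k=4$ it raises the lower bound from $3/2$ to $14/9$. For $k=20$ it raises it from $1.9$ to more than $1.999$.

## 4 PooledRace: A Distortion-Free Sampler

We next show that the exponential order in Theorem 3.2 is correct. When mass moves between tokens $i$ and $j$, the Gumbel-max rule changes its output at rate $2-x_i-x_j$. It does worst when both tokens are rare. We therefore place part of the mass of rare tokens in a common pool, within which they have large relative weight.

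For $x$ with positive coordinates and $\emptyset\ne S\subsetneq[k]$, define
$$T_S=\sum_{l\in S}x_l,\qquad \mu_S=\min_{l\notin S}x_l,\qquad q_S=\frac{T_S}{T_S+\mu_S},$$
$$\delta_S=\tfrac12\,4^{|S|-k},\qquad \beta_S=\delta_S\,(1-2q_S)_+^2,\qquad B_l=\sum_{S\ni l}\beta_S .$$
Call $S$ *active* if $\beta_S>0$, that is, if $T_S<\mu_S$. An active set consists of the $|S|$ smallest coordinates. There is at most one of each size, so $B_l\le1/6$.

> **Algorithm 1: PooledRace**
> 1. Give each token $l$ a private ticket of weight $m_l=(1-B_l)x_l$.
> 2. Give each set $S$ a pool ticket of weight $M_S=\beta_ST_S$.
> 3. Run a race among all tickets. If the private ticket of $l$ wins, output $l$.
> 4. If pool $S$ wins, output the winner of an independent race with weights $(x_l)_{l\in S}$.

All inputs use the same exponential variables.

**Theorem 4.1 (Exponential Gain).** *PooledRace extends to a distortion-free sampler on $\Delta_k$ with factor $2-4^{-k}$. Consequently,*
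$$4^{-k}\le2-\alpha_k\le(2/3)^{k-2}.$$

## 5 TiltedRace and Uniform Metric Labeling

Rounding (1) does not require exact marginals. As in watermarking [13], a mild tilt of the distribution improves the objective. Define
$$f(t)=t+\int_0^t\min\{u,1/k\}\,du .$$
*TiltedRace* outputs the winner of the race with weights $f(x_1),\dots,f(x_k)$.

**Theorem 5.1 (Gain from Tilting).** *TiltedRace has factor $2-\frac1{k+1}$ and outputs each token $a$ with probability at most $(1+\frac1{2k+1})x_a$. Applied to an optimal solution of (1), it is a randomized polynomial-time $(2-\frac1{k+1})$-approximation for uniform metric labeling.*

Distortion thus recovers a gain of order $1/k$. However, it never recovers the full $2/k$.

**Theorem 5.2 (Integrality Gap).** *For every $k\ge4$,*
$$2-\frac2k+\frac{1}{10^5k^4}\ \le\ \gamma_k\ \le\ 2-\frac1{k+1}.$$

The difficulty in the lower bound is that a rounding may ignore rare tokens. We first show that a rounding with factor near $2-2/k$ cannot afford to do so, and then apply Lemma 3.1.

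**Remark 5.3 (Hardness).** Assume the Unique Games Conjecture, a proof of which was announced in [17]. By [14], an integrality gap $\gamma$ for the earthmover relaxation of metric labeling makes every ratio below $\gamma$ NP-hard for the same label metric. For the uniform metric, that relaxation is (1). Hence a $(2-2/k)$-approximation is NP-hard for every $k\ge4$, and the approximation threshold is $2-\Theta(1/k)$.

## 6 Conclusion

The constant $2-2/k$ is optimal for correlated sampling, and for the Kleinberg–Tardos relaxation, exactly when $k\le3$. For large alphabets the two problems separate. The best gain over the factor 2 is $e^{-\Theta(k)}$ with exact marginals and $\Theta(1/k)$ without them.

**Limitations.** We determine these orders of growth, but not the exact value of $\alpha_k$ or $\gamma_k$ for any $k\ge4$. The excess in Theorem 5.2 is small, and we have not optimized it.

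**Future directions.** The base of the exponential lies between $1/4$ and $2/3$, and it would be interesting to identify it. Another question is whether $k(2-\gamma_k)$ stays bounded away from 2.

## Appendix A: Proofs

A *transfer* of size $\eta$ is a move from $x$ to $x+\eta(e_a-e_b)$. Any $x,y\in\Delta_k$ are joined by finitely many transfers of total size $\mathsf{TV}(x,y)$, along which every coordinate is monotone. On a domain defined by bounds on individual coordinates, it therefore suffices to check a factor on transfers.

### A.1 Proof of Lemma 3.1

The points $t_{s-1},t_s,u_s$ are at pairwise distance $\varepsilon$. The Hamming distances between the codewords therefore satisfy
$$\mathbb E\big[d_H(W_a,W_b)+d_H(W_a,W_c)+d_H(W_b,W_c)\big]\le3\rho n\varepsilon .$$
Each non-constant column contributes at least 2 to this sum. So the number $C$ of non-constant columns has $\mathbb E[C]\le\frac32\rho n\varepsilon$.

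Let $I=\{1\le s\le n-1:R(t_s)=c\}$. We claim that almost surely
$$C\ge|I|+\mathbf 1\{R(t_0)\ne R(t_n)\}.$$
The point $u_s$ gives no mass to $c$, so $R(u_s)\ne c$ for every $s$.

- If $I\ne\emptyset$, every column indexed by $I\cup(I+1)$ contains $c$ and another token. There are at least $|I|+1$ such columns.
- If $I=\emptyset$ and $R(t_0)\ne R(t_n)$, then $R(t_{s-1})\ne R(t_s)$ for some $s$, so $C\ge1$.

This proves the claim, and taking expectations proves the lemma. ∎

### A.2 Proof of Theorem 3.2

Let $D_k=\{x\in\Delta_k:x_1>\lambda\}$. We use induction on $k$. For $k=2$ the bound is 1, and it holds because any coupling of $x$ and $y$ disagrees with probability at least $\mathsf{TV}(x,y)$.

Let $k\ge3$, and let $R$ be distortion-free with factor $\rho$ on $D_k$. Up to null sets, its restriction to the face $x_k=0$ is a distortion-free sampler on $D_{k-1}$. Take $x$ and $y=x+\eta(e_a-e_b)$ in this face. Set
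$$\varepsilon=\frac{\eta}{n+\eta},\qquad t_s=(1-\varepsilon)\Big(x+\frac sn(y-x)\Big)+\varepsilon e_k .$$
Since $(1-\varepsilon)\eta/n=\varepsilon$, these points define a strip with $c=k$. The strip lies in $D_k$ for large $n$.

We have $\mathsf{TV}(x,t_0)=\mathsf{TV}(y,t_n)=\varepsilon$ and $\Pr[R(t_s)=k]=\varepsilon$. Lemma 3.1 and the triangle inequality give
$$\Pr[R(x)\ne R(y)]\le2\rho\varepsilon+\tfrac32\rho n\varepsilon-(n-1)\varepsilon .$$
As $n\to\infty$, the right side tends to $(\frac32\rho-1)\eta$. The restriction therefore has factor $\frac32\rho-1$. By induction, $\frac32\rho-1\ge2-(2/3)^{k-3}$, which rearranges to $\rho\ge2-(2/3)^{k-2}$. ∎

### A.3 Rates of Races

For a path $h\mapsto X(h)$ of random variables, define its *rate* as
$$\limsup_{h\downarrow0}\ \Pr[X(h)\ne X(0)]/h.$$

Suppose a sampler is continuous in probability and has rate at most $\rho$ along every path $x+h(e_a-e_b)$ in its domain. Then $h\mapsto\Pr[R(x+h(e_a-e_b))\ne R(x)]$ is continuous, with upper right Dini derivative at most $\rho$. It is therefore at most $\rho h$, and the sampler has factor $\rho$.

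**Lemma A.1.** *The winner of a race is continuous in probability at every $w\neq0$. If the weights have right derivatives $\dot w_a$ and total $W>0$, the winner has rate at most*
$$\sum_a|\dot w_a|\,\frac{W-w_a}{W^2}.$$

*Proof.* If only $w_a$ increases, the winner changes exactly when $a$ becomes the winner. The probability of this is the increase in $w_a/W$. Decreases are symmetric. The partial derivative of $w_a/W$ in $w_a$ is the continuous function $(W-w_a)/W^2$. Changing the weights one at a time and taking a union bound proves both claims. ∎

### A.4 Proof of Theorem 4.1

**Marginals.** The ticket weights sum to 1, since $\sum_lB_lx_l=\sum_S\beta_ST_S$. Token $l$ is output with probability
$$m_l+\sum_{S\ni l}M_S\frac{x_l}{T_S}=x_l.$$

**Rate.** On the relative interior of $\Delta_k$, all weights are continuous and have right derivatives along lines. Fix $x$ there and relabel so that $x_1\ge\dots\ge x_k$. Every active set is a tail $\{p,\dots,k\}$ with $p\ge2$, and we index its quantities by $p$. Put $T_1=1$ and $\delta_1=\frac12$. Then $\delta_p=\frac12 4^{1-p}$, and $q_p=T_p/T_{p-1}$ for $p\ge2$.

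Consider the direction $\dot x=\sigma(e_j-e_i)$, where $i<j$ and $\sigma=\pm1$. The output changes only if the winning ticket changes, or if the race inside the winning pool changes. By Lemma A.1 and independence, the rate is at most
$$\sum_l|\dot m_l|(1-m_l)+\sum_S|\dot M_S|+\sum_S\beta_S\sum_{l\in S}|\dot x_l|\Big(1-\frac{x_l}{T_S}\Big).$$
Since $|\dot m_l|\le(1-B_l)|\dot x_l|+x_l\sum_{S\ni l}|\dot\beta_S|$, the first sum is at most
$$(1-B_i)(1-m_i)+(1-B_j)+\sum_ST_S|\dot\beta_S|.$$
The third sum is at most $B_i+B_j-x_i\sum_{p=2}^i\beta_p/T_p$. Also, $(1-B_i)m_i=(1-B_i)^2x_i\ge x_i/2$. The rate is therefore at most $2-G+L$, where
$$G=x_i\Big(\frac12+\sum_{p=2}^i\frac{\beta_p}{T_p}\Big),\qquad L=\sum_S\big(|\dot M_S|+T_S|\dot\beta_S|\big).$$

**The gain $G$.** Let $g_p=T_p\big(\frac12+\sum_{s=2}^p\beta_s/T_s\big)$. Then $g_1=\delta_1$ and $g_p=q_pg_{p-1}+\beta_p$. If $g_{p-1}\ge\delta_{p-1}=4\delta_p$, then
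$$g_p\ge\delta_p\big(4q_p+(1-2q_p)_+^2\big)\ge\delta_p .$$
By induction, $G=g_ix_i/T_i\ge\Gamma$, where $\Gamma:=\delta_ix_i/T_i$.

**The loss $L$.** Inactive sets contribute nothing, because $(1-2q)_+^2$ and its derivative vanish for $q\ge\frac12$. An active set containing $i$ also contains $j$. It has $\dot T_S=\dot\mu_S=0$, so it contributes nothing either.

Now let $S$ be active with $i\notin S$, and drop the subscript $S$. We have $|\dot T|,|\dot\mu|\le1$ and
$$\dot q=\frac{\dot T\mu-T\dot\mu}{(T+\mu)^2}.$$
Hence $T|\dot q|\le q$, which gives
$$u:=T|\dot\beta|\le4\delta q(1-2q)\le\delta/2 .$$

- If $j\notin S$, then $\dot T=0$, and $S$ contributes $2u\le\delta$.
- If $j\in S$, then $\dot T=\sigma$ and $\dot\mu\in\{0,-\sigma\}$. Thus $\sigma\dot q\ge0$ and $\dot M=\sigma(\beta-u)$. The set contributes $|\beta-u|+u\le\max\{\beta,2u\}\le\delta$.

If no active tail has index above $i$, then $L=0$. Otherwise, let $i+d$ be the smallest such index. Activity gives $T_{i+d}<x_{i+d-1}\le x_i$, so $T_i\le(d+1)x_i$. Therefore
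$$L\le\sum_{p\ge i+d}\delta_p\le\tfrac43\,4^{-d}\delta_i\le\tfrac43(d+1)4^{-d}\,\Gamma\le\tfrac23\Gamma .$$

**Combining the terms.** Since $i\le k-1$,
$$\Gamma\ge\frac{\delta_i}{k-i+1}\ge\frac{\delta_{k-1}}2=4^{1-k}.$$
The rate is thus at most $2-\Gamma/3\le2-4^{-k}$. This proves the factor on the relative interior.

The $[k]$-valued random variables form a complete metric space under $\Pr[X\ne Y]$. The sampler therefore extends to $\Delta_k$ with the same factor, and its marginals pass to the limit. ∎

### A.5 Proof of Theorem 5.1

The function $f$ is convex and satisfies $t\le f(t)\le(1+\frac1k)t$ and $0\le f'(t)\le1+t$. By convexity,
$$F:=\sum_lf(x_l)\ge kf(1/k)=1+\frac1{2k}.$$
Token $a$ is thus output with probability $f(x_a)/F\le(1+\frac1{2k+1})x_a$.

By Lemma A.1, the rate in direction $e_a-e_b$ is at most
$$\sum_{l\in\{a,b\}}\frac{f'(x_l)(F-f(x_l))}{F^2}\le\sum_{l\in\{a,b\}}\frac{(1+x_l)(F-x_l)}{F^2}\le2\Big(\frac{F+1}{2F}\Big)^2,$$
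where the last step is the AM–GM inequality. The right side decreases in $F$, so it is at most
$$2\Big(\frac{4k+1}{4k+2}\Big)^2=2-\frac2{2k+1}+\frac1{2(2k+1)^2}\le2-\frac1{k+1}.$$

Now label each vertex $v$ by $R(x^v)$. In expectation, every term of (1) grows by a factor of at most $2-\frac1{k+1}$. ∎

### A.6 Proof of Theorem 5.2

The upper bound follows from Theorem 5.1. For the lower bound, set
$$\zeta=10^{-5}k^{-4},\qquad n=36k,\qquad N=2592k^4,\qquad \eta=\frac nN=\frac1{72k^3}.$$
Suppose for contradiction that $\gamma_k\le\gamma:=2-\frac2k+\zeta$. Note that $\gamma\le2$.

Let $\Lambda_r(M)$ be the set of vectors in $\mathbb Z_{\ge0}^r$ with sum $M$. It has $\binom{M+r-1}{r-1}$ elements, so for $0\le t\le M$,
$$\frac{|\Lambda_r(M-t)|}{|\Lambda_r(M)|}=\prod_{j=1}^{r-1}\Big(1-\frac t{M+j}\Big).\tag{2}$$
We identify $v\in\Lambda_k(N)$ with $v/N\in\Delta_k$.

We also use a column count. A non-constant word $(b_1,\dots,b_r)$ has at least $r-1$ unequal pairs of entries. A constant word with value in $[r]$ has $b_a=a$ for exactly one $a$. Any random word therefore satisfies
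$$\binom r2^{-1}\sum_{a<a'}\Pr[b_a\ne b_{a'}]\ \ge\ \frac2r\Big(1-\sum_{a=1}^r\Pr[b_a=a]-\Pr[b_1\notin[r]]\Big).\tag{3}$$

**Step 1: An admissible sampler.** Put arbitrary weights $w_{uv}\ge0$ on the pairs of $\Lambda_k(N)$. Let $c_v(a)=0$ if $v_a>0$, and let $c_v(a)$ exceed the total edge weight otherwise. An optimal labeling then gives each $v$ a label in its support. Its cost is at most $\gamma\sum w_{uv}\mathsf{TV}(u,v)$, because $x^v=v/N$ is feasible for (1).

This holds for every choice of weights. By the minimax theorem, there is an admissible sampler $R$ on $\Lambda_k(N)$ with factor $\gamma$.

Write $p_a(v)=\Pr[R(v)=a]$. Moving all the mass of $a$ to another token shows that
$$p_a(v)\le2v_a/N.\tag{4}$$

**Step 2: Some rare token is not ignored.** Define
$$U_a=\{v\in\Lambda_k(N):v_a=1,\ v_l\ge2\text{ for all }l\ne a\},$$
and let $\pi_a$ be the average of $p_a$ over $U_a$. Put $K=N+1-2k$. Draw $w$ uniformly from $\Lambda_k(K)$, independently of $R$, and consider the word $b_a=R(w+2\cdot\mathbf 1-e_a)$ for $a\in[k]$.

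By (2), $w_a=0$ with probability $\tau=(k-1)/(N-k)$. Conditioned on $w_a=0$, the $a$-th point is uniform on $U_a$. Conditioned on $w_a\ge1$, it is uniform on $2\cdot\mathbf 1+\Lambda_k(K-1)$. The latter set does not depend on $a$, and $\sum_ap_a=1$ on it. Hence
$$\sum_a\Pr[b_a=a]=1-\tau+\tau\sum_a\pi_a .$$
The $k$ points are at pairwise distance $1/N$, so (3) gives $\frac\gamma N\ge\frac2k\tau\big(1-\sum_a\pi_a\big)$. Rearranging,
$$1-\sum_a\pi_a\le\frac{\gamma k}{2(k-1)}\Big(1-\frac kN\Big)\le1-\frac kN+\zeta .$$
After renaming the tokens, we may assume
$$\pi_k\ge\frac1N-\frac\zeta k.\tag{5}$$

**Step 3: Disagreement at a coarser scale.** Let $r=k-1$ and $M=N-1-(r-1)n$. Draw $w$ uniformly from $\Lambda_r(M)$, independently of $R$, and view it as a vector with $k$-th coordinate zero. For $a\in[r]$, put
$$y^a=w+n\sum_{l\in[r]\setminus\{a\}}e_l+e_k\ \in\Lambda_k(N).$$
Let $\theta=\Pr[w_a<n]$. By (2) and $M+r-1\le N$,
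$$\theta\ge1-(1-\eta)^{r-1}\ge(r-1)\eta(1-r\eta).$$

Conditioned on $w_a\ge n$, the point $y^a$ is uniform on a set that does not depend on $a$. If $w_a<n$, then $p_a(y^a)\le2\eta$ by (4). Thus
$$\sum_{a\in[r]}\Pr[R(y^a)=a]\le1-\theta+2r\eta\theta.$$
Also, $\Pr[R(y^1)=k]\le2/N$ by (4).

Let $D$ be the average of $\Pr[R(y^a)\ne R(y^b)]$ over distinct $a,b\in[r]$. Applying (3),
$$D\ge\frac2r\Big(\theta(1-2r\eta)-\frac2N\Big)\ge\eta\Big(2-\frac2{k-1}-6k\eta-\frac2n\Big).\tag{6}$$

**Step 4: The rare token along the strips.** For distinct $a,b\in[r]$, let $t_s=y^a+s(e_a-e_b)$ for $0\le s\le n$. These points run from $y^a$ to $y^b$. They define a strip in $\Lambda_k(N)$ with $c=k$ and $\varepsilon=1/N$.

Fix $a,b,s$. The point $t_s$ is uniform on a translate $V$ of $\Lambda_r(M)$ inside $Y=\{v\in\Lambda_k(N):v_k=1\}$. By (2), $|V|/|Y|\ge1-k^2\eta$, so $|Y\setminus V|\le2k^2\eta|V|$. Moreover, $U_k\subseteq Y$ and $|U_k|=|\Lambda_r(N-1-2r)|\ge|V|$. Using (4) and (5),
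$$\Pr[R(t_s)=k]\ge\frac{|U_k|\pi_k-\frac2N|Y\setminus V|}{|V|}\ge\frac1N\Big(1-\frac{\zeta N}k-4k^2\eta\Big).\tag{7}$$

**Step 5: Comparing the scales.** Average Lemma 3.1 over $w,a,b$. Insert (6) and (7), and divide by $\eta$ to get
$$\frac32\gamma\ \ge\ 3-\frac2{k-1}-\frac3n-(4k^2+6k)\eta-\frac{\zeta N}k .$$
The left side equals $3-\frac3k+\frac32\zeta$, and $4k^2+6k\le6k^2$. Therefore
$$\frac{k-3}{k(k-1)}\ \le\ \frac3n+6k^2\eta+\zeta\Big(\frac Nk+\frac32\Big).$$
Each of the three terms on the right is at most $\frac1{12k}$. For $k\ge4$, the left side is at least $\frac1{3k}$. This contradiction shows that $\gamma_k>2-\frac2k+\zeta$. ∎
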